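\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\floatstyle{ruled}
\newfloat{protocol}{htbp}{lop}
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Bandit Prediction under Arbitrary Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider adversarial bandits where a loss is weighted by an arbitrary non-increasing function of its age and the regret must be small at every moment. For $K$ arms we determine, up to logarithmic factors, which collections of discounted regret bounds one strategy can attain: it is necessary and sufficient that every two of the bounds satisfy one explicit inequality. In particular, the bound that standard methods give at one moment fixed in advance holds at all moments. The upper bounds extend to linear bandits. For bandits with expert advice we find a different criterion, and there the one-moment bound can fail by a polynomial factor.
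\end{abstract}

\section{Introduction}

In a bandit problem, Learner repeatedly picks an arm and is told the loss of that arm only. His performance is usually measured by the plain sum of his losses. Here recent losses count for more than old ones, and the accounts may be inspected at any moment.

The game follows Protocol~\ref{prot}, where $\Gamma$ is a set of $K\ge2$ arms, $\Theta$ is a pool of $N\ge2$ Experts, and $H\ge2$ is the horizon.
\begin{protocol}[h]
\caption{Prediction with bandit feedback}\label{prot}
\begin{algorithmic}
\FOR{$t=1,\dots,H$}
\STATE Experts announce $\gamma_t^\theta\in\Gamma$, $\theta\in\Theta$.
\STATE Reality secretly chooses $l_t\colon\Gamma\to[0,1]$.
\STATE Learner draws $\gamma_t$ from a distribution $p_t$ on $\Gamma$ and is told $l_t(\gamma_t)$.
\ENDFOR
\end{algorithmic}
\end{protocol}
Experts and Reality may react to Learner's earlier moves; if they do not, they are \emph{oblivious}. In the \emph{$K$-armed game}, $\Theta=\Gamma$ and Expert $k$ always names arm $k$.

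A \emph{discount} is a sequence $\beta_0\ge\beta_1\ge\dots\ge0$. The discounted regret at moment $T$ is
\[
\Reg_T^\theta(\beta)=\sum_{t=1}^T\beta_{T-t}\bigl(l_t(\gamma_t)-l_t(\gamma_t^\theta)\bigr).
\]
For full information, Cesa-Bianchi and Lugosi~\cite[\S\,2.11]{CBL} bound it by a multiple of $(\ln N\sum_{j<T}\beta_j^2)^{1/2}$. Chernov and Zhdanov~\cite{CZ} point out that this covers a single $T$, known beforehand. The obstacle is that the relative weight of two past losses changes with $T$, unless the discount is exponential. They obtain guarantees for all $T$ by working with discounting schemes that keep the relative weights fixed. We ask how serious the obstacle is.

With full information it costs only logarithmic factors. Bounds for all $T$ were obtained with Fixed Share in~\cite{CGLS}. Moreover, a discount is a mixture of sliding windows, and a strongly adaptive algorithm~\cite{DGS} is nearly optimal on all windows at once (see~\cite{YYZ} for exponential discounts).

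With bandit feedback, strongly adaptive algorithms do not exist~\cite{DGS}: short windows need more exploration than long windows can pay for. One can still fix the rate of exploration, as in Exp3.S~\cite{ACFS}. Summing its interval bounds gives, up to logarithms,
\begin{equation}\label{eq:old}
\min_n\Bigl(\sum_{j<n}\beta_j+\frac Kn\sum_{j<H}\beta_j\Bigr),
\end{equation}
which is the best bound for all moments that we can extract from earlier work. For $\beta_j=(j+1)^{-1/2}$ and fixed $K$ it is of order $H^{1/6}$, although the regret at one prescribed moment can be made $O(\sqrt{\ln H})$.

We show that in the $K$-armed game this gap can be closed for every discount. For example, Learner can ensure with probability $1-\delta$ that
\begin{equation}\label{eq:half}
\sum_{t=1}^T\frac{l_t(\gamma_t)-l_t(k)}{\sqrt{T-t+1}}
\le C\sqrt K\,\ln^{7/2}\frac{KT}{\delta}
\qquad\text{for all $T$ and $k$.}
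\end{equation}
The left-hand side adds up, over all scales $m$, the regret on the last $m$ steps divided by $\sqrt m$. So the strongly adaptive inequalities hold on average over the scales, although they cannot hold separately. Our main result is more general: it describes all sets of discounted bounds that can hold together. With changing advice the picture is different, and the rate $H^{1/6}$ cannot be improved.

Our strategy uses several known devices. Weights on pairs of an Expert and a time selection function come from Blum and Mansour~\cite{BM}. Bonuses that offset the variance of loss estimates come from Exp3.P~\cite{ACFS}, and the biased estimates from implicit exploration~\cite{Neu}. Bonuses paid only when they are needed are used for combining bandit algorithms in~\cite{FGMZ}. Paying for exploration out of accumulated credit is also the idea of recent work on switching regret~\cite{QW,Zhang}. The new step is to credit each bonus to all future moments of inspection, and to show by a covering argument that very little then has to be paid (Lemmas~\ref{lem:cover} and~\ref{lem:matrix}).

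Section~\ref{sec:arms} treats the $K$-armed game, Section~\ref{sec:advice} arbitrary Experts, and Section~\ref{sec:linear} linear losses. Two technical lemmas are proved in the Appendix. Throughout, $\delta\in(0,1/2]$, and $C$ denotes absolute constants, which we do not optimize.

\section{Attainable Bounds in the $K$-Armed Game}\label{sec:arms}

When the horizon is $H$ we set $\beta_j=0$ for $j\ge H$. For a discount $\beta$ let
\[
B_m(\beta)=\sum_{j<m}\beta_j,\qquad
\eta_m(\beta)=\frac{\sum_{j<m}\beta_j^2}{\sum_{j<m}\beta_j}\qquad(0/0=0).
\]
Note that $B_m(\beta)/m$ is non-increasing in $m$.

A \emph{demand} is a pair $(\beta,R)$ with $R>0$. A strategy \emph{meets} it if $\E\Reg_T^\theta(\beta)\le R$ for all $T\le H$, all $\theta$, and all oblivious opponents. A part of $\beta$ of total weight $O(R)$ can be ignored, so we cut it off. Let $\tau\ge0$ be the least number with $\sum_j(\beta_j-\tau)^+\le1000R$, and let $\hat\beta_j=\min(\beta_j,\tau)$. If $\tau>0$ and $h$ is the number of $j$ with $\beta_j>\tau$, then
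\begin{equation}\label{eq:head}
B_h(\beta)\ge1000R,\qquad \eta_m(\hat\beta)=\tau\quad\text{for } m\le h.
\end{equation}
For a set $\D$ of demands, finite or not, define
\[
\kappa=\sup_{(\beta,R),\,(\beta',R')\in\D}\ \max_{1\le m\le H}\
\frac{\eta_m(\hat\beta)\,B_m(\beta')}{RR'}\,.
\]
The two demands may coincide, here and below.

\begin{theorem}\label{thm:main}
Let $\D$ be any set of demands in the $K$-armed game.
\begin{enumerate}
\item[(a)] If every two demands in $\D$ are met by a common strategy, then $K\kappa\le C$.
\item[(b)] Learner has a strategy such that against any Reality, with probability at least $1-\delta$, for all $(\beta,R)\in\D$, $T\le H$ and $k\in\Gamma$,
\[
\Reg_T^k(\beta)\le C(1+K\kappa)\,R\,\ln^2\frac{KH}\delta\,.
\]
\end{enumerate}
\end{theorem}

Thus, up to a logarithmic factor, demands that are compatible in pairs are compatible all together. The same factor covers the passage from expectation to high probability, and from oblivious to adaptive opponents.

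For two sliding windows of lengths $n,n'\le H$, with $R\le n/2000$, part~(a) says that $RR'\ge Kn'/C$. This is the known conflict between long-run regret and quick reaction to a change~\cite{GM,DGS}. A discount, however, is never in conflict with itself. To see this we need the following facts.

\begin{lemma}\label{lem:eta}
\textup{(i)} $\eta_m(\beta)$ is non-increasing in $m$, and it does not increase when $\beta$ is replaced by a shift $(\beta_{a+j})_{j\ge0}$.

\textup{(ii)} If $\phi\ge0$, $\phi(0)=0$ and $\phi(x)/x$ is non-increasing, then
$\sum_{j<m}\phi(\beta_j)\beta_j\le\eta_m(\beta)\sum_{j<m}\phi(\beta_j)$.
In particular, $\eta_m(\hat\beta)\le\eta_m(\beta)$.
\end{lemma}

\begin{corollary}\label{cor:single}
For any discount $\beta$ let
\[
\rho_T(\beta)=\sum_{j<\min(K,T)}\beta_j+\Bigl(K\sum_{K\le j<T}\beta_j^2\Bigr)^{1/2}
\le2\Bigl(K\sum_{j<T}\beta_j^2\Bigr)^{1/2}.
\]
In the $K$-armed game with no horizon, Learner can ensure with probability at least $1-\delta$ that
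$\Reg_T^k(\beta)\le C\rho_T(\beta)\ln^3(KT/\delta)$ for all $T$ and $k$.
Conversely, if $(\beta,R)$ can be met with horizon $H$, then $\rho_H(\beta)\le CR$.
\end{corollary}

\begin{proof}
The upper bound is trivial for $T\le K$, so let $T>K$. Replacing $\beta$ by $\xi=\min(\beta,\beta_{K-1})$ changes the regret by at most $\rho_T(\beta)$. We may assume $\xi\ne0$. Put $R_T=(K\sum_{j<T}\xi_j^2)^{1/2}\le\rho_T(\beta)$.

Divide time into epochs of lengths $H=2,4,8,\dots$. In each epoch apply Theorem~\ref{thm:main}(b), with $\delta/H$ for $\delta$, to all shifts of $\xi$, each with the bound $R_H$. Lemma~\ref{lem:eta} gives $K\kappa\le1$. The contribution of an epoch to $\Reg_T^k(\xi)$ is its own regret under one of these shifts. At most $\log_2(2T)$ epochs have begun by step $T$, and each has $H\le2T$ and $R_H\le\sqrt2R_T$. This proves the upper bound.

Conversely, Theorem~\ref{thm:main}(a) with $m=H$ gives $K\sum_j\hat\beta_j^2\le CR^2$, so $\rho_H(\hat\beta)\le CR$. The sequence $\beta-\hat\beta$ is non-increasing and has sum at most $1000R$. Its terms with $j\ge K$ are therefore at most $1000R/K$, and $\rho_H(\beta-\hat\beta)\le2000R$. Finally, $\rho_H$ is subadditive.
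\end{proof}

Bound~\eqref{eq:half} is a special case. For slowly decreasing power laws Learner does not even have to know the exponent.

\begin{corollary}
One strategy ensures, with probability at least $1-\delta$, regret at most $C\sqrt K\,H^{1/2-a}\ln^{5/2}(KH/\delta)$ at all moments $T\le H$ and for all discounts $\beta_j=(j+1)^{-a}$ with $0\le a\le1/2$.
\end{corollary}

\begin{proof}
We have $m^{1-a}\le B_m\le2m^{1-a}$ and $\eta_m\le m^{-a}(1+\ln H)$. The bounds $R_a=H^{1/2-a}\sqrt{K(1+\ln H)}$ therefore give $K\kappa\le2$.
\end{proof}

\subsection{Learner's Strategy}

We first replace $\D$ by a finite set. For later use, define
\[
\kappa^*=\sup_{(\beta,R),\,(\beta',R')\in\D}\frac{\eta_1(\hat\beta)B_H(\beta')}{RR'}\ge\kappa\,.
\]
Let $L=\lceil\log_2H\rceil$.

\begin{lemma}\label{lem:round}
Let $\lambda>0$ and $\lambda\kappa\le1$. There is a set $\cS$ of at most $(H+1)^{L+1}$ non-zero discounts, with values in $\{1,1/2,\dots,2^{-L},0\}$, having the following properties.

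\textup{(i)} The numbers $\bar\eta_m=\max_{\xi\in\cS}\eta_m(\xi)$, $\bar B_m=\max_{\xi\in\cS}B_m(\xi)$ and $G=\max_m\bar\eta_m\bar B_m$ satisfy
\[
G\le32\lambda^2\kappa,\qquad
\bar\eta_1\bar B_H\le32\lambda^2\kappa^*,\qquad
\bar\eta_1\le\lambda\kappa/500.
\]

\textup{(ii)} If $X\ge1$ and $\Reg_T^\theta(\xi)\le X$ for all $\xi\in\cS$, then $\Reg_T^\theta(\beta)\le(1000+2X/\lambda)R$ for all $(\beta,R)\in\D$.
\end{lemma}

If $\cS$ is empty, (ii) applies to every strategy, so assume it is not. For $\xi\in\cS$ and $T\le H$, the \emph{account} $w=(\xi,T)$ has the weights $w_t=\xi_{T-t}$ for $t\le T$ and $w_t=0$ for $t>T$. Let $\W$ be the set of accounts. Then $w_t\le\bar\eta_1\le1/500$ and $\ln|\W|\le C\ln^2H$.

All our strategies have the form of Algorithm~\ref{alg}. Write $\E_t$ for the expectation over the draw of $\gamma_t$, given everything before it. For each account $w$ and each recommended arm $\gamma$, the algorithm needs an estimate $Z=Z_t(w,\gamma)$, computed after the draw, and a number $\sigma=\sigma_t(w,\gamma)$, fixed before it, with
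\begin{equation}\label{eq:est}
-\tfrac14\le Z\le1,\qquad|\E_tZ-w_tl_t(\gamma)|\le\sigma,\qquad\E_tZ^2\le\sigma,\qquad w_t^2\le\sigma.
\end{equation}
It also needs bonuses $g=g_t(w,\gamma)$ and prices $\pi_t(\gamma)\ge0$, fixed before the draw, with
\begin{equation}\label{eq:bonus}
0\le g\le\min\bigl(\tfrac13,\,w_t\pi_t(\gamma)\bigr),\qquad
F_t:=\sum_\gamma p_t(\gamma)\pi_t(\gamma)\le\tfrac12.
\end{equation}
When $w_t=0$ we take $Z=\sigma=g=0$.

\begin{algorithm}[ht]
\caption{Exponential Weights over Accounts}\label{alg}
\begin{algorithmic}[1]
\STATE Set $W_0(w,\theta):=1$ for $w\in\W$, $\theta\in\Theta$.
\FOR{$t=1,\dots,H$}
\STATE Get Experts' advice $\gamma_t^\theta$.
\STATE Let $p_t(\gamma)$ be proportional to $\sum_w\sum_{\theta:\gamma_t^\theta=\gamma}w_tW_{t-1}(w,\theta)$.
\STATE Fix $\sigma_t$, $g_t$, $\pi_t$. Draw $\gamma_t\sim p_t$, get $l_t(\gamma_t)$, and compute $Z_t$.
\STATE With $Z,\sigma,g$ evaluated at $(w,\gamma_t^\theta)$, set\\
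\quad$W_t(w,\theta):=W_{t-1}(w,\theta)\exp\bigl(w_t(l_t(\gamma_t)-2F_t)+g-Z-8\sigma\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For Theorem~\ref{thm:main} we make the following choices. The \emph{level} $q_t(\gamma)$ is the least of the numbers $1,1/2,\dots,2^{-L}$ that is at least $p_t(\gamma)$. Put $u=u_t(w,\gamma)=w_t/(q_t(\gamma)+w_t)$. Given \emph{payments} $c_t(\gamma)\in[0,\bar\eta_1]$, let
\begin{equation}\label{eq:choice}
Z=\frac{w_tl_t(\gamma)\mathbf 1\{\gamma_t=\gamma\}}{p_t(\gamma)+w_t},\quad
\sigma=2w_tu,\quad g=20u\,c_t(\gamma),\quad
\pi_t(\gamma)=\frac{20c_t(\gamma)}{p_t(\gamma)}.
\end{equation}

Learner keeps a \emph{balance} $D(w,\gamma,q)$, initially zero, for each account, arm and level. He pays the least amount that keeps all balances non-negative. That is, with $q=q_t(\gamma)$,
\begin{equation}\label{eq:lazy}
c_t(\gamma)=\max_{w:\,w_t>0}\Bigl(w_t-\frac{D(w,\gamma,q)}{u_t(w,\gamma)}\Bigr)^{+},
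\end{equation}
and then $u_t(w,\gamma)(c_t(\gamma)-w_t)$ is added to $D(w,\gamma,q)$ for every $w$. By induction the balances stay non-negative and $c_t(\gamma)\le\bar\eta_1$.

A payment forced by an account that is about to close is thus also credited to the accounts that close later. They use these savings when their own weights become large.

\subsection{Proof of the Bound}

\begin{lemma}\label{lem:master}
Under \eqref{eq:est} and \eqref{eq:bonus}, with probability at least $1-\delta$, for all $w=(\xi,T)\in\W$ and all $\theta$,
\[
\Reg_T^\theta(\xi)\le2\ln\frac{2N|\W|}\delta+2\sum_tw_tF_t+\sum_t(10\sigma_t-g_t)(w,\gamma_t^\theta).
\]
\end{lemma}

\begin{proof}
Fix $t,w,\theta$, write $\gamma=\gamma_t^\theta$, and put
\begin{align*}
x&=w_t(l_t(\gamma_t)-2F_t)+g-Z,\\
y&=w_t\bigl(\E_tl_t(\gamma_t)-l_t(\gamma)+2\pi_t(\gamma)-2F_t\bigr).
\end{align*}
Since $x\le1$, we have $\e^x\le1+x+x^2$. Also $\E_tx^2\le3w_t^2+3g^2+3\E_tZ^2\le6\sigma+g$, and $1+y\ge1-2w_t\ge7/8$. Hence
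\[
\E_t\e^x\le1+y+7\sigma\le(1+y)\e^{8\sigma}.
\]
The choice of $p_t$ gives $\sum_{w,\theta}W_{t-1}(w,\theta)\,y=0$. Therefore $\sum_{w,\theta}W_t(w,\theta)$ is a supermartingale.

Similarly, $\E_t\e^Z\le1+\E_tZ+\E_tZ^2\le\exp(w_tl_t(\gamma)+2\sigma)$. So the sum over $w,\theta$ of
$\exp\sum_{s\le t}(Z_s-w_sl_s(\gamma_s^\theta)-2\sigma_s)$ is a supermartingale too.

Both start at $N|\W|$. By Markov's inequality, with probability at least $1-\delta$ both are at most $2N|\W|/\delta$ at $t=H$. Keep the term $(w,\theta)$ in each sum, take logarithms, and add the two inequalities.
\end{proof}

Let us check that \eqref{eq:choice} is admissible when $K\lambda\kappa\le1$. Write $p=p_t(\gamma)$, $q=q_t(\gamma)$ and $v=w_t/(p+w_t)$, where $w_t>0$. Then $\E_tZ=(w_t-w_tv)l_t(\gamma)$ and $\E_tZ^2\le pv^2\le w_tv$. Either $q\le2p$ or $q=2^{-L}\le w_t$, so $v\le2u$. Also $w_t\le2u$. This gives \eqref{eq:est}. Condition \eqref{eq:bonus} follows from $u\le\min(1,w_t/p)$ and $\bar\eta_1\le1/(500K)$. Lemma~\ref{lem:master} now reads
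\begin{multline}\label{eq:scalar}
\Reg_T^\theta(\xi)\le2\ln\frac{2N|\W|}\delta+40\sum_\gamma\sum_tw_tc_t(\gamma)\\
-20\sum_tu_t(w,\gamma_t^\theta)\bigl(c_t(\gamma_t^\theta)-w_t\bigr).
\end{multline}
In the $K$-armed game the last sum is a sum of final balances, so it is non-negative. It remains to bound the payments.

\begin{lemma}\label{lem:cover}
Fix an arm $\gamma$ and a level $q$. Let $c_t$ be the payment \eqref{eq:lazy} if $q_t(\gamma)=q$, and $0$ otherwise. Then for $0\le a\le a+m\le H$,
\[
c_{a+1}+\dots+c_{a+m}\le\bar\eta_1+\dots+\bar\eta_m.
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. Let $t=a+m$. If $c_t=0$ there is nothing to prove. Otherwise some account $w=(\xi,T)$ with $w_t>0$ has $D(w,\gamma,q)=0$ after step $t$. This balance was non-negative after step $a$. Put $u_s=w_s/(q+w_s)$ for all $a<s\le t$. Summing over these $s$, we get
\[
\sum_su_sc_s\le\sum_{s:\,q_s(\gamma)=q}u_sw_s\le\sum_su_sw_s\le\bar\eta_m\sum_su_s.
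\]
The last step is Lemma~\ref{lem:eta}, applied to the shift of $\xi$ by $T-t$ with $\phi(x)=x/(q+x)$.

The sequence $u_{a+1},\dots,u_t$ is non-negative, non-decreasing and non-zero. It is therefore a non-trivial non-negative combination of indicators of the final segments of $(a,t]$. So on some non-empty final segment $(a+n,t]$ the average of $c_s$ is at most $\bar\eta_m$. By the induction hypothesis for $n<m$, the total is at most
\[
\bar\eta_1+\dots+\bar\eta_n+(m-n)\bar\eta_m\le\bar\eta_1+\dots+\bar\eta_m.\qedhere
\]
\end{proof}

For any account $(\xi,T)$, summation by parts and Lemma~\ref{lem:cover} give
\[
\sum_{j<T}\xi_jc_{T-j}\le\sum_{j<T}\xi_j\bar\eta_{j+1}
\le\sum_{m=1}^T\frac{\bar B_m\bar\eta_m}m\le G(1+\ln H).
\]
There are $K$ arms and $L+1$ levels. Take $\lambda=1/(1+K\kappa)$, so that $KG\le32$. The right-hand side of \eqref{eq:scalar} is then at most $C\ln^2(KH/\delta)$, and Lemma~\ref{lem:round}(ii) proves Theorem~\ref{thm:main}(b).

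\begin{remark}
In this section, rounding to powers of two serves only to make $\cS$ finite. For finite $\D$ that step of Lemma~\ref{lem:round} can be omitted, and the strategy takes $O(KH|\D|)$ operations per step. For arbitrary $\D$ its running time is quasi-polynomial in $H$.
\end{remark}

\subsection{Proof of the Converse}

We use a change of measure, as in~\cite{ACFS,GM}, with a perturbation shaped like the discount. Suppose that a strategy meets $(\beta,R)$ and $(\beta',R')$, and fix $m\le H$. We may assume $\tau>0$ and, by \eqref{eq:head}, $m\ge h$. Let $n=\lceil m/3\rceil$, so that $3n-2\le H$, and put
\[
B=B_n(\beta),\qquad B'=B_n(\beta'),\qquad Q=\sum_{j<n}\beta_j\hat\beta_j.
\]
Since $n\ge m/3\ge h/3$, we have
\begin{equation}\label{eq:sizes}
B\ge\frac{1000R}3,\quad Q\ge\frac{1000R\tau}3,\quad B_m(\beta')\le3B',\quad
\eta_m(\hat\beta)\le\eta_n(\hat\beta)\le\frac QB.
\end{equation}
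For the last inequality, both sides are weighted averages of the $\hat\beta_j$, and $Q/B$ puts extra weight only on the largest value $\tau$.

Under the law $P_0$, the losses are independent Bernoulli variables. Arm $1$ has mean $1/2$, and the other arms have mean $1/2+\Delta$, where $\Delta=12R/B<1/4$. Let $f_t=P_0(\gamma_t\ne1)$. The second demand gives $\Delta\sum_{t\le T}\beta'_{T-t}f_t\le R'$. Sum this over $T\le3n-2$, and do the same for the first demand. We obtain
\[
\frac1n\sum_{t<2n}f_t\le\min\Bigl(\frac{3R'}{\Delta B'},\frac{3R}{\Delta B}\Bigr)
=\frac14\min\Bigl(\frac{R'B}{RB'},1\Bigr).
\]
By averaging over $T\in\{n,\dots,2n-1\}$ and $k\ne1$, we find $T$ and $k$ such that
$Y=Q^{-1}\sum_{j<n}\beta_j\hat\beta_j\mathbf 1\{\gamma_{T-j}=k\}\in[0,1]$ satisfies
\begin{equation}\label{eq:Y}
\E_{P_0}Y\le\frac1{4(K-1)}\min\Bigl(\frac{R'B}{RB'},1\Bigr).
\end{equation}

Define $P_1$ by lowering the mean of arm $k$ at step $T-j$ by $\mu_j=50R\hat\beta_j/Q$ for $j<n$, and put $\mu_j=0$ for $j\ge n$. By \eqref{eq:sizes}, $\mu_j<1/4$. Under $P_1$ the expected regret to arm $k$ at step $T-j$ is at least $\mu_jP_1(\gamma_{T-j}\ne k)-\Delta$. Since $B_T(\beta)\le2B$, the first demand gives
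\[
R\ge50R(1-\E_{P_1}Y)-24R.
\]
Thus $\E_{P_1}Y\ge1/2$, whereas $\E_{P_0}Y\le1/4$.

By Pinsker's inequality, the relative entropy of Learner's history under $P_0$ with respect to $P_1$ is at least $1/8$. All means lie in $[1/4,3/4]$, so by the chain rule a pull of $k$ at step $T-j$ contributes at most $16\mu_j^2/3$, and other pulls contribute nothing. Using $\hat\beta_j^2\le\beta_j\hat\beta_j$ and \eqref{eq:Y}, we get
\[
\frac18\le\frac{16}3\cdot\frac{2500R^2}Q\,\E_{P_0}Y\le\frac{10^4}3\cdot\frac{RR'B}{(K-1)QB'}.
\]
With \eqref{eq:sizes} this gives $K\eta_m(\hat\beta)B_m(\beta')\le160000RR'$, which proves Theorem~\ref{thm:main}(a).

\section{Attainable Bounds with Expert Advice}\label{sec:advice}

Without discounting, passing from $K$ arms to $N$ arbitrary Experts costs at most a factor of order $\sqrt{\ln N}$~\cite{ACFS}. With discounting, $\kappa$ has to be replaced by $\kappa^*$. An arm that is expensive to explore falls behind, and Learner can then afford to neglect it. But when new Experts keep recommending that arm, none of them falls far behind.

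\begin{theorem}\label{thm:advice}
Let $\D$ be any set of demands in Protocol~\ref{prot} with arbitrary Experts.
\begin{enumerate}
\item[(a)] If $N\ge KH$ and every two demands in $\D$ are met by a common strategy, then $K\kappa^*\le C$.
\item[(b)] Learner has a strategy such that against any opponents, with probability at least $1-\delta$, for all $(\beta,R)\in\D$, $T\le H$ and $\theta\in\Theta$,
\[
\Reg_T^\theta(\beta)\le C(1+K\kappa^*\ln N)\,R\,\ln^2\frac H\delta\,.
\]
\end{enumerate}
\end{theorem}

Exp4~\cite{ACFS}, applied to the weighted losses, gives expected regret of order $(K\ln N\sum_j\beta_j^2)^{1/2}$ at one prescribed moment. An exponential discount satisfies $\beta_0\sum_j\beta_j\le2\sum_j\beta_j^2$, so by part~(b) this rate holds at all moments, up to logarithms. For power laws it does not.

\begin{corollary}\label{cor:power}
Fix $K$ and $a\in[0,1)$. Let $N=KH$, $\beta_j=(j+1)^{-a}$ and $\rho=H^{(1-a)^2/(2-a)}$. The infimum of $R$ for which $(\beta,R)$ can be met is $\Omega(\rho)$ and $O(\rho\ln^3H)$.
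\end{corollary}

This is the rate \eqref{eq:old}. At $a=1/2$ it is $H^{1/6}$, against $O(\ln H)$ at one prescribed moment. Hence the distinction drawn in~\cite{CZ} between one moment and all moments changes the exponent of the regret.

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Let $n=\lceil H^{(1-a)/(2-a)}\rceil$. Then $B_n(\beta)$ and $B_H(\beta)/n$ are both of order $\rho$. If $(\beta,R)$ is met, part~(a) gives $\tau\le CR^2/B_H(\beta)$. Since $B_n(\beta)\le1000R+n\tau$, we get $\rho=O(R+R^2/\rho)$, so $R=\Omega(\rho)$. Conversely, for $R=B_n(\beta)$ we have $\tau\le\beta_n\le R/n$, so $\kappa^*=O(1)$. Apply part~(b) with $\delta=1/H$. The exceptional event adds at most $1$ to the expected regret.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:advice}}

For part~(b), take $\lambda=\ln N/(1+K\kappa^*\ln N)$ and use \eqref{eq:choice} with the constant payments $c_t(\gamma)=\bar\eta_1$. The last sum in \eqref{eq:scalar} is non-negative term by term. The middle term is at most $40K\bar\eta_1\bar B_H\le1280\lambda$. Now apply Lemma~\ref{lem:round}(ii).

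For part~(a), let a strategy meet $(\beta,R)$ and $(\beta',R')$, with $\tau>0$. If two Experts disagree at the first step, Reality can force expected regret $\beta_0/2$, so $\beta_0\le2R$. Let $n$ be the least integer with $B_n(\beta)\ge8R$. Then $B_n(\beta)\le10R$. By \eqref{eq:head} we have $H\ge h\ge100n$, and so $\tau\le\beta_{n-1}\le10R/n$.

Choose at least $H/(4n)$ disjoint blocks of $n$ consecutive steps within the first $H/2$ steps. One Expert always names arm $1$. For each block and each $k\ne1$, another Expert names $k$ inside the block and $1$ outside it. This uses at most $KH$ Experts, and the remaining ones name arm $1$.

First let arm $1$ always have loss $1/2$, and the other arms loss $1$. Let $f_t$ be the probability that $\gamma_t\ne1$. Summing $\frac12\sum_{t\le T}\beta'_{T-t}f_t\le R'$ over $T\le H$ gives $\sum_{t\le H/2}f_t\le4HR'/B_H(\beta')$. So for some block and some $k\ne1$, the probability $x$ that $k$ is pulled in this block satisfies
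\[
x\le\frac{16nR'}{(K-1)B_H(\beta')}\,.
\]
Now change the loss of $k$ in this block to $0$. The corresponding Expert names a best arm at every step. With probability $1-x$ Learner still does not pull $k$ in the block, and then his regret at its end is at least $B_n(\beta)/2\ge4R$. Hence $x\ge3/4$. Since $\eta_1(\hat\beta)=\tau\le10R/n$, we obtain $K\eta_1(\hat\beta)B_H(\beta')\le430RR'$. This completes the proof.

\section{Linear Bandits with Discounted Loss}\label{sec:linear}

We return to constant Experts. Now $\Gamma\subset\mathbb R^d$ is a set of $K$ vectors, and the losses are linear: $l_t(\gamma)=\omega_t^\top\gamma\in[0,1]$ for $\gamma\in\Gamma$. Without discounting, regret of order $\sqrt{dT\ln K}$ is attainable~\cite{BCK}. The next theorem shows that $d\ln K$ can replace $K$ under any discounting.

\begin{theorem}\label{thm:linear}
For linear losses and any set $\D$ of demands, Learner has a strategy such that against any Reality, with probability at least $1-\delta$, for all $(\beta,R)\in\D$, $T\le H$ and $\gamma\in\Gamma$,
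\[
\Reg_T^\gamma(\beta)\le C(1+\kappa d\ln K)\,R\,\ln^5\frac H\delta\,.
\]
\end{theorem}

For a single discount this gives $C(d\ln K\sum_{j<H}\beta_j^2)^{1/2}\ln^5(H/\delta)$ at all moments.

\subsection{Learner's Strategy for Theorem~\ref{thm:linear}}

We may assume that $\Gamma$ spans $\mathbb R^d$. The Kiefer--Wolfowitz theorem~\cite{KW} provides a distribution $\nu$ on $\Gamma$ such that $S=\sum_\gamma\nu(\gamma)\gamma\gamma^\top$ is invertible and $\gamma^\top S^{-1}\gamma\le d$ on $\Gamma$. Choose coordinates in which $S=I$. Then $\|\gamma\|^2\le d$ and $\|\omega_t\|^2=\sum_\gamma\nu(\gamma)l_t(\gamma)^2\le1$.

Apply Lemma~\ref{lem:round} with $\lambda=\ln K/(1+\kappa d\ln K)$, so that $\bar\eta_1\le1/(500d)$. Let $b$ range over the non-zero values taken by members of $\cS$. Put
\[
\Sigma_t=\sum_\gamma p_t(\gamma)\gamma\gamma^\top,\qquad r_b=360db^2,\qquad A_t^b=(\Sigma_t+r_bI)^{-1}.
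\]
As in~\cite{BDHKRT}, the bonus will be a quadratic form. There are too many different matrices $A_t^b$ to keep a separate balance for each, and the next lemma replaces the levels. We write $\preceq$ for the positive semidefinite order.

\begin{lemma}\label{lem:matrix}
For each $b$, Learner can choose matrices $0\preceq M_t^b\preceq bA_t^b$, depending only on $A_1^b,\dots,A_t^b$, such that for every account $w$
\begin{gather}
b^2\sum_{t:\,w_t=b}A_t^b\preceq3\sum_{t:\,w_t\le b}w_tM_t^b,\label{eq:credit}\\
\sum_tw_t\tr(\Sigma_tM_t^b)\le CdL^4G.\label{eq:cost}
\end{gather}
\end{lemma}

Learner runs Algorithm~\ref{alg}. If $w_t=b$, he obtains $Z$ by clipping $\tilde Z=b\,\gamma^\top A_t^b\gamma_t\,l_t(\gamma_t)$ to $[-1/4,1/4]$, and he sets $\sigma=2b^2\gamma^\top A_t^b\gamma+r_b$. The bonuses and prices are
\[
g_t(w,\gamma)=60w_t\sum_{b\ge w_t}\gamma^\top M_t^b\gamma,\qquad
\pi_t(\gamma)=60\sum_b\gamma^\top M_t^b\gamma.
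\]

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $w_t=b$, $A=A_t^b$ and $s=b^2\gamma^\top A\gamma$. Then $\E_t\tilde Z^2\le b^2\gamma^\top A\Sigma_tA\gamma\le s$. By the Cauchy--Schwarz inequality and $A\preceq I/r_b$,
\[
|\E_t\tilde Z-bl_t(\gamma)|=br_b|\gamma^\top A\omega_t|\le\sqrt{sr_b}\le(s+r_b)/2.
\]
Since $|Z-\tilde Z|\le\tilde Z^2$, condition \eqref{eq:est} holds. Next, $\gamma^\top M_t^b\gamma\le bd/r_b=1/(360b)$ and $\tr(\Sigma_tM_t^b)\le bd$. The values $b$ are distinct powers of two, so $g\le1/3$ and $F_t\le120d\bar\eta_1<1/2$. This is \eqref{eq:bonus}.

Summing \eqref{eq:credit} over $b$ gives
\[
\sum_t(10\sigma_t-g_t)(w,\gamma)\le3600d\sum_tw_t^2\le3600dG.
\]
Summing \eqref{eq:cost} over $b$ gives $\sum_tw_tF_t\le CdL^5G$. As $dG\le32\lambda$, Lemma~\ref{lem:master} bounds the regret of every account by $2\ln(2K|\W|/\delta)+C\lambda L^5$. Lemma~\ref{lem:round}(ii) now yields the theorem.

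\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Fix $b$ and drop it from the superscripts. Call $1,2,4,\dots,2^L$ \emph{scales}, and call a scale $m$ \emph{long} if $\bar\eta_m\le b/2$. Put $M_s=0$ for $s\le0$. For integers $\ell\ge1$ and scales $m$, define
\begin{gather*}
V_{t,\ell}=bA_t+\sum_{t-\ell<s<t}M_s,\qquad
P_{t,m}=\bar\eta_m\sum_{\text{scales }\ell\le m}\ell\,V_{t,\ell}^{-1},\\
Q_t=\frac1{8(L+1)}\sum_{\text{long }m}P_{t,m}^{-1}.
\end{gather*}
Let $\Pi_t$ be the orthogonal projection onto the span of the eigenvectors of $A_t^{-1/2}Q_tA_t^{-1/2}$ with eigenvalues at most $1$. Set $M_t=bA_t^{1/2}\Pi_tA_t^{1/2}$. Then $0\preceq M_t\preceq bA_t$ and
\begin{equation}\label{eq:Q}
Q_t\succeq A_t-M_t/b.
\end{equation}

\emph{Proof of \eqref{eq:credit}.} Let $w=(\xi,T)$ and $U=\sum_{s:\,w_s\le b}w_sM_s$. Let $n$ be the number of $j$ with $\xi_j=b$, and $n_+$ the number with $\xi_j\ge b$. Fix $t$ with $w_t=b$; then $T-t<n_+$.

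Let $m$ be a long scale. From $\eta_m(\xi)\le b/2$ we get $m>n_+$ and
\[
bB_{n_+}(\xi)\le\sum_{j<m}\xi_j^2\le\tfrac b2B_m(\xi).
\]
Hence $\sum_{j<m}\xi_{T-t+j}\ge B_m(\xi)-B_{n_+}(\xi)\ge B_m(\xi)/2$. Also $\bar\eta_mB_m(\xi)\ge\sum_{j<m}\xi_j^2\ge nb^2$.

The definition of $P_{t,m}$ gives $V_{t,\ell}\succeq\bar\eta_m\ell P_{t,m}^{-1}$ for scales $\ell\le m$. So $V_{t,\ell}\succeq\frac12\bar\eta_m\ell P_{t,m}^{-1}$ for all integers $1\le\ell\le m$. The $V_{t,\ell}$ are the partial sums of $bA_t,M_{t-1},M_{t-2},\dots$. Summing by parts with the weights $\xi_{T-t+j}$, $j<m$, we get
\[
b^2A_t+U\succeq\tfrac12\bar\eta_m\sum_{j<m}\xi_{T-t+j}\,P_{t,m}^{-1}\succeq\tfrac14nb^2P_{t,m}^{-1}.
\]
There are at most $L+1$ long scales, so $b^2A_t+U\succeq2nb^2Q_t$; this also holds if there are none. By \eqref{eq:Q}, $b^2A_t\preceq U/n+2bM_t$. Summing over the at most $n$ steps with $w_t=b$ proves \eqref{eq:credit}.

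\emph{Proof of \eqref{eq:cost}.} Let $c_t=\tr(A_t^{-1}M_t)=b\tr\Pi_t$, so that $\tr(\Sigma_tM_t)\le c_t\le bd$. We claim that for every scale $m$ and every interval $J$ of at most $m$ steps,
\begin{equation}\label{eq:interval}
\sum_{t\in J}c_t\le48d(L+1)^3m\bar\eta_m.
\end{equation}
If $m$ is not long, this follows from $c_t\le bd<2d\bar\eta_m$. If $m$ is long, then $Q_t$ is invertible and $Q_t^{-1}\preceq8(L+1)P_{t,m}$. By the choice of $\Pi_t$,
\[
c_t\le\tr(Q_t^{-1}M_t)\le8(L+1)\bar\eta_m\sum_{\text{scales }\ell\le m}\ell\tr(V_{t,\ell}^{-1}M_t).
\]
For each $\ell$, divide $J$ into at most $m/\ell$ blocks of at most $\ell$ steps. In a block starting at $t_0$, let $S_t=\frac b{d+r_b}I+\sum_{t_0\le s\le t}M_s$. The matrix $bA_t$ dominates both $M_t$ and $\frac b{d+r_b}I$, so $V_{t,\ell}\succeq S_t/2$. By concavity of $\ln\det$,
\[
\tr(V_{t,\ell}^{-1}M_t)\le2\tr(S_t^{-1}M_t)\le2(\ln\det S_t-\ln\det S_{t-1}).
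\]
Since $M_t\preceq(b/r_b)I$ and $b\ge2^{-L}$, the sum over the block is at most
\[
2d\ln\bigl(1+\ell(d+r_b)/r_b\bigr)\le6d(L+1).
\]
Adding over the blocks and over $\ell$ gives \eqref{eq:interval}.

Finally, let $w=(\xi,T)$. Split the ages $T-t$ into $\{0\}$ and the intervals $[m,2m)$, where $m$ runs over the scales. On $[m,2m)$ the weights are at most $\xi_m\le\bar B_m/m$. By \eqref{eq:interval}, each of these $L+2$ parts contributes at most $48d(L+1)^3G$ to $\sum_tw_tc_t$.
\end{proof}

\begin{remark}
We have not determined the optimal logarithmic factors. Also, Theorem~\ref{thm:main}(a) matches Theorem~\ref{thm:linear} when $\Gamma$ is a basis, but we do not claim a converse for each individual set $\Gamma$.
\end{remark}

\appendix
\section{Proofs of Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:eta}]
The number $\eta_m(\beta)$ is the average of $\beta_0,\dots,\beta_{m-1}$ with weights $\beta_j$. Neither appending smaller terms nor deleting the largest terms can increase it. This proves (i).

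Under the same weights, $\phi(\beta_j)/\beta_j$ and $\beta_j$ are oppositely ordered, so their covariance is non-positive. This is the inequality in (ii). For the last claim take $\phi(x)=\min(x,\tau)$ and use $\hat\beta_j^2\le\hat\beta_j\beta_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For a demand $(\beta,R)$ let $\zeta=\lambda\hat\beta/R$. Then
\[
\Reg_T^\theta(\beta)\le1000R+(R/\lambda)\Reg_T^\theta(\zeta).
\]
If $B_H(\zeta)\le2$, then $\Reg_T^\theta(\zeta)\le2\le2X$, and we discard the demand. Otherwise $\tau>0$, and \eqref{eq:head} gives $\zeta_0\le\lambda\kappa/1000$.

Replace by zero all terms of $\zeta$ below $2^{-L}\le1/H$. This changes the regret by at most $1$. The remaining terms have sum greater than $1$ and precede the removed ones. So each $B_m$ falls by a factor of at most $2$, and each $\eta_m$ at most doubles.

Next let $z$ be uniform on $[0,1]$. Round each remaining term $x\in[2^{-i},2^{1-i})$ to $2^{1-i}$ if $z<2^ix-1$, and to $2^{-i}$ otherwise. The result is a discount, and its expectation is the sequence before rounding. Put all possible results into $\cS$. Since the regret is linear in the discount, $\Reg_T^\theta(\zeta)\le X+1\le2X$, which proves (ii).

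Rounding changes each term by a factor between $1/2$ and $2$. So each result $\xi$ has $\eta_m(\xi)\le16\eta_m(\zeta)$, $B_m(\xi)\le2B_m(\zeta)$ and $\xi_0\le2\zeta_0$, which proves (i). A member of $\cS$ is determined by the multiplicities of its $L+1$ possible non-zero values, so $|\cS|\le(H+1)^{L+1}$.
\end{proof}

\end{document}
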